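# A FLOW WITHOUT A CLOCK: SELECTION FAILURE IN TIME-INDEPENDENT FLOW MATCHING AT UNLIMITED CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional flow matching (CFM) can miss a correct generator in a specially built one-parameter class, under every positive weight of time and state. Can this happen when capacity is unlimited? We show that it can, for scalar weights, in the class of all time-independent velocity fields sampled by an ODE to a fixed horizon. For independent straight-line CFM from a Gaussian in $\mathbb R^d$, we give a spherical target that the class generates exactly. Every admissible positive scalar weight nevertheless has total-variation error $1-O(\sqrt{\log d/d})$ at every horizon. For isotropic Gaussian scale mixtures with a bounded mixing density compactly supported in $(0,1)$, we find the exact exponential rate of weight contrast at which the best error over horizons drops from one to zero. A general inequality removes the symmetry. It allows arbitrary couplings and differentiable paths, under density and flow regularity assumptions, with Lipschitz scalar weights of bounded contrast. The error tends to one whenever one endpoint law is asymptotically singular to the pooled training inputs and the other is contiguous to them.

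## 1 INTRODUCTION

A velocity field with no time input moves a late particle exactly as it moved an early one. Two particles on the same trajectory therefore keep their delay forever. We show that this can prevent regression from finding a generator that its class contains.

CFM regresses a field on the velocities of an interpolation (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). Anonymous (2027) separates *reachability*, the presence of a correct generator in a class, from *selection*, its being the population minimizer. That paper constructs a one-parameter planar class in which every positive matrix weight of time and state selects incorrectly. It leaves open failure for neural population minimizers and the prevalence of failure. It also points out that evidence against time-independent models (Wang et al., 2026) concerns one weight rather than all weights.

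We study the class of all time-independent fields, the infinite-capacity version of a network without noise conditioning. Sampling always means integrating the ODE to a horizon shared by all particles. There are three results:

1. **Failure under every scalar weight.** For independent straight-line CFM and an exactly reachable spherical target, every admissible positive scalar weight of time and state has total-variation error tending to one with the dimension (Theorem 1). The weight may have unbounded contrast.
2. **A sharp exponential price of repair.** For isotropic Gaussian scale mixtures narrower than the source, with a bounded mixing density and scales bounded away from zero, repair occurs at contrast $e^{(\gamma_*+o(1))d}$. The exponent $\gamma_*$ is an explicit relative entropy (Theorem 2).
3. **An obstruction without symmetry.** For regular flows and Lipschitz weights of bounded contrast, an inequality bounds the endpoint error using only how well each endpoint can be distinguished from the training inputs (Theorem 3). One consequence is failure of ordinary CFM in high dimension for any bounded signal with a Gaussian noise floor and a continuous random gain (Theorem 5).

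**Time inference and endpoint correctness.** Sun et al. (2025) identify the time-independent regression target as a posterior average over time and bound the resulting sampling error. Helbling et al. (2026) study its regression risk in a spiked Gaussian model. Kadkhodaie et al. (2026) analyze blind denoising for data of low intrinsic dimension. Lee et al. (2026) prove that the time-independent CFM field reaches a target on a regular manifold of codimension at least two when each trajectory has its own stopping time. These works give conditions for success. We give lower bounds that hold simultaneously over weights and fixed horizons.

## 2 WITHOUT A TIME INPUT, REGRESSION AVERAGES OVER TIME

Unless stated otherwise, $X_0\sim p_0=N(0,\mathrm I_d)$, $Y\sim p_1$ and $T\sim\mathrm{Unif}[0,1]$ are independent, and $d\ge2$. Put

$$X_t=(1-t)X_0+tY,\qquad U=Y-X_0,\qquad u(t,x)=\mathbb E[U\mid X_t=x].$$

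Write $p_t$ for the density of $X_t$. For a scalar weight $w(t,x)>0$, conditioning on $X_T$ shows that the minimizer of $\mathbb E[w(T,X_T)|v(X_T)-U|^2]$ over all measurable $v:\mathbb R^d\to\mathbb R^d$ is

$$v_w(x)=\frac{\int_0^1w(t,x)p_t(x)u(t,x)\,dt}{\int_0^1w(t,x)p_t(x)\,dt}.\tag{1}$$

For spherical targets we set $v_w(0)=0$.

**Weights and sampling.** A weight is *admissible* if its minimal risk is finite, the integrals in (1) converge for $x\neq0$, and $\dot Z=v_w(Z)$ has unique forward solutions defining a measurable flow $\Phi_s$. Its *contrast* is $\sup w/\inf w$. The generated law at horizon $s$ is $q_s^w=(\Phi_s)_\#p_0$. Allowing every $s\ge0$ also covers samplers that multiply the field by a nonnegative function of time. Total variation, denoted TV, takes values in $[0,1]$.

**A thin source is a short delay.** Write $r=|x|/\sqrt d$ and

$$\eta=\sqrt{\log d/d},\qquad G_d=\{x:|r-1|\le\eta\}.$$

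The chi-square Chernoff bound is $(r^2e^{1-r^2})^{d/2}\le e^{-d(r-1)^2/2}$ for the tail beyond $r$, on either side of one. Hence

$$p_0(G_d^c)\le2d^{-1/2}.\tag{2}$$

For a spherical target, $u(t,x)$ is parallel to $x$. So is $v_w(x)$, even when $w$ has no symmetry, and trajectories stay on rays. Suppose that $\dot r\le-c_0<0$ on $G_d$. On each ray, the outermost point of $G_d$ then passes through all the others within time $2\eta/c_0$. Since $\Phi_s\circ\Phi_h=\Phi_{s+h}$, we obtain:

$$\textit{On each ray, }\Phi_s(G_d)\textit{ is an arc of one trajectory, of duration at most }2\eta/c_0.\tag{3}$$

To spread this arc over a range of radii, a generator must be slow at the source or fast at the target.

## 3 WHY NO SCALAR WEIGHT RESTORES THE CLOCK

Regression can forbid both options. Let $\Theta$ be uniform on the unit sphere, let $\rho$ be independent of it, and take

$$Y=\sqrt d\,\rho\,\Theta,\qquad \rho\sim\mathrm{Unif}(0,\tfrac12).\tag{4}$$

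**Theorem 1** (A reachable target that no scalar weight selects)**.** *Some time-independent field, smooth on $\mathbb R^d\setminus\{0\}$, generates (4) exactly at horizon one. There is an absolute constant $C$ such that every admissible scalar weight and every $s\ge0$ satisfy*

$$\mathrm{TV}(q_s^w,p_1)\ge1-C\sqrt{\frac{\log d}{d}}.\tag{5}$$

*If $w$ depends only on $(t,|x|)$, then also $W_1(q_s^w,p_1)\ge\sqrt d/8-C\sqrt{\log d}$.*

The weight may depend on the dimension, the target and the correct generator.

**Mechanism.** At every time, the inward speed of the reference field in the coordinate $r$ is at least $r-1/2$ outside the target's support and at most 8 inside it. A positive average preserves both bounds. By (3), nearly all the generated mass on a ray lies in an interval that covers only an $O(\eta)$ fraction of the target radii. For a spherical weight, this interval is the same on every ray. Appendix A proves the speed bounds and constructs the correct field.

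The theorem extends to positive-definite matrix weights satisfying $W(t,Ox)=OW(t,x)O^T$ for all orthogonal $O$. Such a matrix has $x$ as an eigenvector, so its minimizer again has the form (1).

## 4 WHEN GAUSSIAN TAILS PERMIT REPAIR, AND AT WHAT CONTRAST

A target with Gaussian tails occasionally produces an outward label at the source's radius. A weight can amplify these rare labels and slow the flow there.

Let $Y=SZ$, where $Z\sim N(0,\mathrm I_d)$ is independent of $S$. The law of $S$ is fixed. It has a bounded density, and its support lies in $[\sigma_0,\sigma_1]\subset(0,1)$ and contains $\sigma_1$. Define

$$e_d(\gamma)=\inf\{\mathrm{TV}(q_s^w,p_1):s\ge0,\ w\text{ admissible},\ 1\le w\le e^{\gamma d}\}.$$

**Theorem 2** (The exact exponential rate of contrast)**.** *This target is generated exactly at horizon one by a time-independent field that is smooth away from the origin. Put*

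$$\gamma_*=D_{\mathrm{KL}}\big(N(0,1)\,\|\,N(0,\sigma_1^2)\big)=\tfrac12\big(\sigma_1^{-2}-1+\log\sigma_1^2\big).$$

*As $d\to\infty$:*

*(a) If $0\le\gamma<\gamma_*$, then $e_d(\gamma)=1-O(\sqrt{\log d/d})$.*

*(b) If $\gamma>\gamma_*$, then $e_d(\gamma)\to0$.*

**Why this exponent.** The likeliest source of an outward label in $G_d$ is the widest mixture component at a time near one. Its posterior probability is $e^{-(\gamma_*+o(1))d}$. Below the reciprocal contrast, the flow crosses $G_d$ quickly and (3) applies. Above it, the speed can be reduced to order $d^{-1/2}$ and tuned so that the delays produce the correct radii. Appendix B gives both arguments.

The contrast formula of Anonymous (2027, Theorem 2) concerns one prescribed field in a finite-dimensional class. The lower bound here excludes all approximately correct fields at once.

## 5 THE OBSTRUCTION DOES NOT REQUIRE SYMMETRY

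### 5.1 Both endpoints must be comparably recognizable

Let $(X_t)$ now be any process with $C^1$ paths, $X_0\sim p_0$, $X_1=Y\sim p_1$, and $\mathbb E\int|\dot X_t|^2dt<\infty$. The source and coupling are arbitrary, and $T$ is independent of the process. Let $\nu=\mathrm{Law}(X_T)$ be the law of the pooled training inputs.

The weight may be any process $w_t$ defined together with the path, so it may depend on labels. We assume:

- **(W)** Along each path, $1\le w_t\le K$ and $t\mapsto w_t$ is $K$-Lipschitz.
- **(R)** The laws $p_0,p_1,\nu$ have densities. The minimizer $v(x)=\mathbb E[w_T\dot X_T\mid X_T=x]/\mathbb E[w_T\mid X_T=x]$ has a $C^1$ version whose flow exists for all positive and negative times.

Write $q_s$ for the law generated by that version, and define

$$\omega(a)=\sup\{p_1(A):\nu(A)\le a\}.$$

Thus $\omega(a)$ is the best power of a level-$a$ test that distinguishes data from pooled inputs.

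**Theorem 3** (An endpoint inequality for time-independent regression)**.** *Assume (W) and (R). Let $G$ be a Borel set, and let $\varphi$ be $C^1$ with $\mathbf 1_G\le\varphi\le1$ and $|v\cdot\nabla\varphi|\le\Lambda$. For every horizon $s$ and every $\varepsilon>0$,*

$$
\begin{aligned}
1-\mathrm{TV}(q_s,p_1)\le{}&p_0(G^c)+\omega\big(K\nu(G)/\varepsilon\big)\\
&+K\min\{\mathbb E\varphi(Y),\,\omega(K\varepsilon)\}+K\varepsilon(\Lambda+K+3).
\end{aligned}\tag{6}
$$

**Mechanism.** Measure volume by the weighted law of the inputs. Consider the points whose volume the flow expands by more than $1/\varepsilon$. The regression equation and the flow's invariance under time shifts bound the source probability of these points. Once they are removed, a source concentrated on a set of small volume stays concentrated on a set of small volume. Its image then misses a target that is spread out. Appendix C gives the proof.

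Along a sequence of problems, $p_1$ is *contiguous* to $\nu$ if $\nu(A_n)\to0$ implies $p_1(A_n)\to0$ (van der Vaart, 1998, Chapter 6).

**Corollary 4.** *Consider a sequence of problems satisfying (R), and (W) with a fixed $K$. If $\mathrm{TV}(p_0,\nu)\to1$ and $p_1$ is contiguous to $\nu$, then $\inf_s\mathrm{TV}(q_s,p_1)\to1$. The same conclusion holds if $p_0$ and $p_1$ are exchanged in these two conditions.*

*Proof.* Choose $G$ with $p_0(G^c)+\nu(G)\to0$, and choose $\varepsilon\to0$ with $\nu(G)/\varepsilon\to0$. Apply (6) with $\varphi=1$ and $\Lambda=0$. Contiguity makes both $\omega$ terms vanish. For the second statement, reverse the paths and weights. The minimizer becomes $-v$, and $\mathrm{TV}((\Phi_{-s})_\#p_1,p_0)=\mathrm{TV}(p_1,q_s)$. ∎

### 5.2 Three families of data meet the obstruction

**Theorem 5** (Consequences for straight-line CFM)**.** *Use straight paths from $p_0=N(0,\mathrm I_d)$, and fix $K$. In (a) and (b), the endpoints are independent and the weight is a function of time satisfying (W). Assumption (R) then holds automatically.*

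*(a) **Random gain.** Let $Y=S(M+\Sigma^{1/2}Z)$ with $S,M,Z$ independent and $Z$ standard Gaussian. Suppose that $|M|\le B\sqrt d$ and $B^{-1}\mathrm I\preceq\Sigma\preceq B\mathrm I$. Suppose also that $S$ has a density of bounded variation with compact support in $(0,\infty)$. Then*

$$\inf_s\mathrm{TV}(q_s,p_1)\ge1-Cd^{-1/15},$$

*where $C$ depends only on $B$, $K$ and the law of $S$.*

*(b) **Thin data.** Fix $d$ and a random vector $M$ supported on a compact set of Lebesgue measure zero. Let $Y=M+\sigma Z$ with $Z$ an independent standard Gaussian. Then $\inf_s\mathrm{TV}(q_s,p_1)\to1$ as $\sigma\downarrow0$.*

*(c) **Other couplings.** Take the target of Theorem 2, any coupling invariant under simultaneous rotations, and any weight process for which (W) and (R) hold. Then $\inf_s\mathrm{TV}(q_s,p_1)\to1$ as $d\to\infty$.*

In (a), the bounded signal $M$ has an arbitrary law, and a gain uniform on $[0.99,1.01]$ is enough. In (c), the target is exactly reachable. Subject to (W) and (R), that part covers optimal-transport couplings and label-dependent weights. Appendix D proves all three parts.

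**Wide networks inherit the bounds.** Fix a horizon and a problem from (a) or (b). Let $v_n$ be Lipschitz networks whose risks tend to the minimum. Assume that on each ball their Lipschitz constants are bounded in $n$.

Then $v_n\to v$ in $L^2(\nu)$. Since $\nu$ has a positive continuous density, equicontinuity makes the convergence locally uniform. The flows converge pointwise and the generated laws converge weakly. Total variation is weakly lower semicontinuous, so the lower limit of the networks' errors is at least $\mathrm{TV}(q_s,p_1)$.

## 6 DISCUSSION

Selection failure occurs in a class defined only by the absence of a time input, and its error can be asymptotically maximal. Scalar reweighting cannot repair the target of Theorem 1. It repairs the target of Theorem 2 only at exponential contrast.

The results have limits. Unlike the construction of Anonymous (2027), they do not cover general matrix weights. They also exclude stochastic samplers, time-dependent skip connections and trajectory-dependent stopping. Assumption (W) excludes weights that vanish at an endpoint. We prove reachability only for the spherical targets, and the network statement concerns a limit rather than a fixed width. Finally, Theorem 5 concerns total variation, which can be large when Wasserstein error is small.

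## AI USE STATEMENT

An AI model produced this paper. It reports no experiments, and its proofs have not been formally verified.

## A THE BOUNDED TARGET: PROOF OF THEOREM 1

### A.1 Reachability

The following construction solves Abel's functional equation and is classical (Kuczma et al., 1990). De Nitti & Fernández-Real (2024) use the corresponding functional equation to transport measures by time-independent fields.

**Lemma 6.** *Let $\Psi:(0,\infty)\to(0,\infty)$ be smooth, with $\Psi'>0$ and $\Psi(r)<r$. Then $\Psi$ is the time-one map of a smooth, forward-complete field on $(0,\infty)$.*

*Proof.* Choose a smooth $\theta$ with $\theta'<0$ on a neighborhood of $J=[\Psi(1),1]$, such that

$$\theta(\Psi(r))=\theta(r)+1\tag{7}$$

for $r$ near one. To do so, prescribe $\theta$ near one, use (7) near $\Psi(1)$, and interpolate.

Every orbit of $\Psi$ decreases to zero. Thus the intervals $\Psi^n(J)$ tile $(0,1]$, and every orbit starting above one visits $J$. Equation (7) therefore extends $\theta$ smoothly to $(0,\infty)$, with $\theta'<0$ and $\theta(0+)=\infty$. The field $1/\theta'$ has flow $\theta^{-1}(\theta(r)+s)$ for $s\ge0$. ∎

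Let $H$ be the distribution function of $|X_0|/\sqrt d$. The map $\Psi=H/2$ sends this radius to $\mathrm{Unif}(0,1/2)$. For $r\ge1/2$, clearly $\Psi(r)<r$. For $r<1/2$, the Chernoff bound gives

$$H(r)\le\big(re^{(1-r^2)/2}\big)^d\le r\sqrt e<2r.$$

Applying Lemma 6 on each ray gives the correct generator.

### A.2 Speed bounds at every time

Let $\tau=1-t>0$ and $\hat x=x/|x|$, and write $u(t,x)=-\sqrt d\,c(t,r)\hat x$. We claim that

$$c(t,r)\ge r-\tfrac12\quad(r>\tfrac12),\qquad c(t,r)\le8\quad(0<r\le\tfrac12).\tag{8}$$

The posterior of $Y$ is a spherical measure tilted by $e^{t\,x\cdot y/\tau^2}$. Its mean is therefore $m\hat x$ with $0\le m\le\sqrt d/2$. Since $u=(\mathbb E[Y\mid X_t=x]-x)/\tau$,

$$(r-\tfrac12)/\tau\le c(t,r)\le r/\tau.$$

This proves the first claim. It also proves the second when $\tau\ge r/8$.

Suppose now that $r\le1/2$ and $\tau<r/8$. Put $\xi=x/\tau$, so that $|\xi|\ge8\sqrt d$. The target density is proportional to $|y|^{1-d}$ on its support. With $\phi$ the standard Gaussian density, the posterior density of $X_0$ is proportional to $\phi(z)h(z)$, where

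$$h(z)=\left(\frac{|\xi|}{|\xi-z|}\right)^{d-1}\mathbf 1\left\{|\xi-z|\le\frac{t\sqrt d}{2\tau}\right\}.$$

The radius in the indicator is at least $|\xi|-\sqrt d/2$. Hence $h\ge1$ on the ball of radius $\sqrt d$ centered at $2\sqrt d\,\hat x$. Translating that ball to the origin and using symmetry gives

$$\int\phi h\ge e^{-2d}\,\mathbb P(|X_0|\le\sqrt d)\ge\tfrac12e^{-2d}.$$

We next bound $\int e^{|z|^2/4}\phi h$ on two regions. Where $|\xi-z|\ge|\xi|/2$, we have $h\le2^d$, and the contribution is at most $2^d2^{d/2}=8^{d/2}$. On the remaining ball, $|z|\ge|\xi|/2$. The unit sphere has area at most $d(2\pi e/d)^{d/2}$. Polar coordinates about $\xi$ therefore bound the second contribution by

$$d\left(\frac{e|\xi|^2}{d}\right)^{d/2}e^{-|\xi|^2/16}\le d\,8^{d/2},$$

where we used $\sup_{y>0}e\,y\,e^{-y/8}=8$. Jensen's inequality now gives

$$\mathbb E[|X_0|^2\mid X_t=x]\le4\log\big(2(d+1)8^{d/2}e^{2d}\big)\le25d.$$

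Finally, $u=(x-\mathbb E[X_0\mid X_t=x])/t$ and $t\ge15/16$. Thus $|u|<8\sqrt d$, which proves (8).

### A.3 The endpoint error

We may assume $\eta\le1/4$ by enlarging $C$. By (1), the inward speed of $v_w$ satisfies (8) on every ray. Statement (3) applies with $c_0=1/4$.

Solutions of a well-posed scalar autonomous equation are monotone. On each ray, $A=\Phi_s(G_d)$ is therefore an interval traversed inward in time at most $8\eta$. By (8), its part with $r\in(0,1/2]$ has length at most $64\eta$. Hence $p_1(A)\le128\eta$, while $q_s^w(A)\ge1-2d^{-1/2}$ by (2). This proves (5).

If $w$ is spherical, the interval is the same on every ray. The function $f(x)=\min\{|x|/\sqrt d,1/2\}$ is then within $64\eta$ of a constant $a\in[0,1/2]$ on $A$. The function $\sqrt d\,|f-a|$ is 1-Lipschitz. Its mean is at least $\sqrt d/8$ under $p_1$ and at most $64\eta\sqrt d+1$ under $q_s^w$. This proves the Wasserstein bound. ∎

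## B SCALE MIXTURES: PROOF OF THEOREM 2

### B.1 The selected field

Use the log-radius $y=\log r$. Let $F_0,F_1$ be its source and target distribution functions. Their densities $f_0,f_1$ are smooth and positive.

The target log-radius is distributed as the source log-radius plus an independent $\log S$. Therefore $f_1\le C$ uniformly in $d$, and the map $Q=F_1^{-1}\circ F_0$ satisfies

$$Q(y)\le y+\log\sigma_1.\tag{9}$$

Lemma 6, applied to $\Psi(r)=e^{Q(\log r)}$, proves reachability.

Given $(T,S)$, the input is $N(0,D\mathrm I)$ and its conditional velocity is $ax$, where

$$D=(1-T)^2+T^2S^2,\qquad a=\frac{\partial_TD}{2D}.$$

Here $D_0\le D\le1$ and $|a|\le1/D_0$, with $D_0=\sigma_0^2/(1+\sigma_0^2)$. Put $I(D)=\frac12(D^{-1}-1+\log D)$. This function decreases on $(0,1]$, and $I(\sigma_1^2)=\gamma_*$. Bayes' rule gives

$$v_w(x)=b_w(x)x,\qquad b_w(x)=\frac{\mathbb E[w(T,x)aL]}{\mathbb E[w(T,x)L]},\qquad L=e^{-dI(D)-d(r^2-1)(D^{-1}-1)/2},\tag{10}$$

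with expectations over $(T,S)$. Thus $\dot y=b_w$, and $|b_w|\le1/D_0$ everywhere.

On $G_d$, we have $L=e^{-dI(D)+o(d)}$ uniformly. Restricting to $T\le1/d$ shows that $\mathbb EL\ge e^{-o(d)}$ there.

### B.2 Below the threshold

Choose $\delta>0$ with $\sigma_1^2+\delta<1$ and $I(\sigma_1^2+\delta)>\gamma$. If $D\ge\sigma_1^2+\delta$, convexity in time gives

$$\partial_TD\le\frac{S^2-D}{1-T}\le-\delta,$$

so $a\le-\delta/2$. On $G_d$, the complementary event has weighted posterior probability at most

$$\exp\{d[\gamma-I(\sigma_1^2+\delta)]+o(d)\}\longrightarrow0.$$

For large $d$, uniformly over the allowed weights,

$$b_w\le-\delta/4\quad\text{on }G_d.\tag{11}$$

By (3) and the bound on $|b_w|$, the set $\Phi_s(G_d)$ has log-radial length $O(\eta)$ on each ray. Since $f_1\le C$, its target probability is $O(\eta)$. Together with (2), this proves (a).

### B.3 Above the threshold

We first construct an accurate field, and then a weight that selects it.

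Write $b_1(y)$ for (10) with $w=1$, and put $\ell=\frac12\log D$. Since $a=\partial_T\ell$, integration in time gives

$$b_1(y)=\frac{\mathbb E[af_0(y-\ell)]}{\mathbb Ef_0(y-\ell)}=\frac{F_0(y)-F_1(y)}{\mathbb Ef_0(y-\ell)}<0.$$

Fix $\beta\in(0,1/2)$, and let $J$ be the interval between the $\beta$ and $1-\beta$ quantiles of $F_0$. We have $f_0(y)\propto\exp(dy-de^{2y}/2)$. By Stirling's formula, the density of $\sqrt{2d}\,y$ converges locally uniformly to the standard normal density. Thus $J\subset[-C_\beta d^{-1/2},C_\beta d^{-1/2}]$, and $f_0\ge c_\beta\sqrt d$ on $J$.

For large $d$, the inputs with $y\in J$ lie in $G_d$. By (9), the interval $Q(J)$ lies strictly below $J$. Define $b=b_1$ outside $J$, and on $J$ put

$$b(y)=\frac{b_1(Q(y))}{Q'(y)}=b_1(Q(y))\frac{f_1(Q(y))}{f_0(y)}\in[-C'_\beta d^{-1/2},0).$$

This field is bounded, piecewise smooth, negative and locally bounded away from zero. Its unique flow is $\theta^{-1}(\theta(y)+s)$, where $\theta'=1/b$.

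On $J$, the derivative of $\theta(Q(y))-\theta(y)$ vanishes. Call its constant value $s>0$. The time-$s$ map equals $Q$ on $J$, so the generated law is within $2\beta$ of $p_1$ in total variation.

To select this field, choose $\delta'>0$ so small that $a\ge1/2$ whenever $T\ge1-\delta'$, and

$$I\big((1-\delta')^2(\sigma_1-\delta')^2\big)<\gamma.$$

Both conditions can be met, because $a=1$ at $T=1$ and $\gamma>\gamma_*$. Consider

$$w(t,x)=1+k(y)\mathbf 1\{t\ge1-\delta'\},\qquad k=0\text{ outside }J.$$

Fix $y\in J$. At $k=0$, inequality (11) for $w=1$ gives $b_w<b(y)$ for large $d$.

At $k=e^{\gamma d}-1$, the numerator in (10) is positive for large $d$. Indeed, $\mathbb E[aL]\ge-e^{o(d)}$, and the added integrand is nonnegative. The event $\{T\ge1-\delta',\,S\ge\sigma_1-\delta'\}$ has fixed positive probability and contributes at least $e^{cd}$ for some $c>0$.

The ratio $b_w$ is fractional linear in $k$. It therefore equals $b(y)$ at a unique $k(y)\in(0,e^{\gamma d}-1)$, which is continuous on $J$. The resulting weight is admissible, so $\limsup_de_d(\gamma)\le2\beta$. Letting $\beta\downarrow0$ proves (b). ∎

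## C THE GENERAL INEQUALITY: PROOF OF THEOREM 3

**The flux equation.** Define

$$\mu(A)=\mathbb E\int_0^1w_t\mathbf 1_A(X_t)\,dt,$$

$$\zeta(A)=\mathbb E\Big[w_0\mathbf 1_A(X_0)-w_1\mathbf 1_A(X_1)+\int_0^1\dot w_t\mathbf 1_A(X_t)\,dt\Big].$$

We identify these measures with their densities. By (W),

$$\nu\le\mu\le K\nu,\qquad\|\zeta\|_1\le3K,\qquad\zeta\ge p_0-Kp_1-K\nu.\tag{12}$$

For $\psi\in C_c^1$, the definition of $v$ and integration by parts in time give

$$\int(v\cdot\nabla\psi)\,\mu=\mathbb E\int_0^1w_t\frac{d}{dt}\psi(X_t)\,dt=-\int\psi\,\zeta.\tag{13}$$

For $w=1$, this is the divergence identity $\nabla\cdot(\nu v)=p_0-p_1$ that underlies Lee et al. (2026).

**Transport of densities.** Let $P_hf=(f\circ\Phi_h)\det D\Phi_h$, so that

$$\int_AP_hf=\int_{\Phi_h(A)}f.$$

Because $v$ is time-independent, the operators $P_h$ form a group. They are isometries of $L^1$ and commute with taking positive parts. They are strongly continuous on continuous functions of compact support, and hence on $L^1$.

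Time independence also gives $\partial_h(\psi\circ\Phi_{-h})=-v\cdot\nabla(\psi\circ\Phi_{-h})$. Applying (13) to $\psi\circ\Phi_{-h}\in C_c^1$ yields $\partial_h\int\psi P_h\mu=\int\psi P_h\zeta$. Consequently

$$P_h\mu-\mu=\int_0^hP_{h'}\zeta\,dh'\quad\text{in }L^1.\tag{14}$$

**The set of large expansion.** Put

$$g=\varepsilon P_s\mu-\mu,\qquad E=\{g>0\}.$$

Since $\int P_s\mu\le K$,

$$\int g_+\le K\varepsilon,\qquad\nu(E)\le\mu(E)\le K\varepsilon.\tag{15}$$

The next step is the argument for Kato's inequality for positive semigroups (Arendt, 1984). We have $\mathbf 1_EP_{-h}g\le P_{-h}g_+$ and $\mathbf 1_Eg=g_+$. For $h>0$, it follows that

$$\int_E\varphi\,(P_{-h}g-g)\le\int\varphi\,(P_{-h}g_+-g_+)=\int(\varphi\circ\Phi_h-\varphi)\,g_+\le h\Lambda K\varepsilon.$$

By (14), $(P_{-h}g-g)/h\to\zeta-\varepsilon P_s\zeta$ in $L^1$. Dividing by $h$ and using $\|P_s\zeta\|_1\le3K$ gives

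$$\int_E\varphi\,\zeta\le K\varepsilon(\Lambda+3).$$

Now use (12), (15) and $\varphi\ge\mathbf 1_G$:

$$
\begin{aligned}
p_0(G\cap E)&\le K\int_E\varphi\,p_1+K\varepsilon(\Lambda+K+3)\\
&\le K\min\{\mathbb E\varphi(Y),\omega(K\varepsilon)\}+K\varepsilon(\Lambda+K+3).
\end{aligned}\tag{16}
$$

**The separating event.** Let $A=\Phi_s(G\setminus E)$. Outside $E$ we have $P_s\mu\le\mu/\varepsilon$. Hence

$$\nu(A)\le\mu(A)=\int_{G\setminus E}P_s\mu\le K\nu(G)/\varepsilon,$$

and so $p_1(A)\le\omega(K\nu(G)/\varepsilon)$. On the other hand,

$$q_s(A)=1-p_0(G^c)-p_0(G\cap E).$$

Substituting (16) into $\mathrm{TV}(q_s,p_1)\ge q_s(A)-p_1(A)$ proves (6). ∎

## D APPLICATIONS: PROOF OF THEOREM 5

### D.1 Random gain

Constants depend only on $B$, $K$ and the law of $S$.

**Regularity.** Given $(T,S,M)$, the input is Gaussian with mean $TSM$ and covariance $\Gamma=(1-T)^2\mathrm I+T^2S^2\Sigma$. This covariance satisfies $c\mathrm I\preceq\Gamma\preceq C\mathrm I$. The conditional velocity is

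$$SM+\big(TS^2\Sigma-(1-T)\mathrm I\big)\Gamma^{-1}(x-TSM).$$

The field $v$ is a weighted posterior average of these expressions over a bounded parameter set. It is smooth and satisfies $|v(x)|\le C(\sqrt d+|x|)$. Thus (R) holds. For the remaining estimates we may assume that $d$ is large.

**The source occupies little pooled mass.** By (2) and Chebyshev's inequality, the event

$$\{X_0\in G_d,\ |X_0\cdot Y|\le d/8\}$$

fails with probability $O(d^{-1/2})$. On this event, $\alpha=2(|X_0|^2-X_0\cdot Y)\ge d/2$. Put $t_*=\alpha/|U|^2$. Since $\max\{t,|t-t_*|\}\ge t_*/2$,

$$\big||X_t|^2-|X_0|^2\big|=|U|^2\,t\,|t-t_*|\ge\frac\alpha2\min\{t,|t-t_*|\}.$$

If $X_t\in G_d$, the left side is at most $4\eta d$. Then $t$ lies within $16\eta$ of $0$ or $t_*$. Therefore

$$\nu(G_d)\le C\eta.$$

**The target resembles late inputs.** Let $1-\tau\le t\le1$, with $\tau\le1/2$. Given $(S,M)$, the variables $X_t$ and $tY$ are Gaussians with the same mean. The eigenvalues of one covariance relative to the other are $1+O(\tau^2)$. Their relative entropy is at most $Cd\tau^4$, so Pinsker's inequality bounds their total variation by $C\sqrt d\,\tau^2$.

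The laws of $tS$ and $S$ are within $C\tau$ in total variation, because the density has bounded variation and compact support. The same bound holds for $tY$ and $Y$. For every set $A$, integration over $t\in[1-\tau,1]$ gives

$$\nu(A)\ge\tau\big(p_1(A)-C\sqrt d\,\tau^2-C\tau\big).$$

Hence

$$\omega(a)\le a/\tau+C\sqrt d\,\tau^2+C\tau.$$

**The cutoff.** For $\eta\le\lambda\le1/4$, take a radial $C^1$ function $\varphi$ with values in $[0,1]$. Let it equal one for $|r-1|\le\lambda$ and zero for $|r-1|\ge2\lambda$, with slope at most $2/\lambda$ in $r$.

The growth bound on $v$ allows $\Lambda=C/\lambda$. Since $\log S$ has a bounded density and is independent of $(M,Z)$, we also have $\mathbb E\varphi(Y)\le C\lambda$. Inequality (6) becomes

$$1-\mathrm{TV}(q_s,p_1)\le C\Big(\eta+\frac{\eta}{\varepsilon\tau}+\sqrt d\,\tau^2+\tau+\lambda+\frac\varepsilon\lambda\Big).$$

Choose $\lambda=d^{-1/15}$, $\varepsilon=\lambda^2$ and $\tau=\lambda^{1/2}d^{-1/4}$. Then $\eta/(\varepsilon\tau)=d^{-1/12}\sqrt{\log d}$, and every term is $O(d^{-1/15})$. ∎

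### D.2 Thin data

For each $\sigma>0$, (R) follows as in D.1.

Let $A_\sigma$ be the $\sqrt\sigma$-neighborhood of the support of $M$. Its volume $|A_\sigma|$ tends to zero, while $p_1(A_\sigma)\to1$. Since $p_t\le(1-t)^{-d}$,

$$\nu(A_\sigma)\le\tau+\tau^{-d}|A_\sigma|\qquad(0<\tau<1).$$

Thus $\mathrm{TV}(p_1,\nu)\to1$.

Given $Y$, the law of $X_t$ is $N(tY,(1-t)^2\mathrm I)$. Pinsker's inequality gives $\mathrm{TV}(p_t,p_0)\le Ct$ for $t\le1/2$, uniformly in $\sigma\le1$. Hence

$$p_0(A)\le\nu(A)/\tau+C\tau\qquad(0<\tau\le\tfrac12)$$

for every set $A$. So $p_0$ is contiguous to $\nu$, and the second form of Corollary 4 applies. ∎

### D.3 Rotation-invariant couplings

Put $R_t=|X_t|/\sqrt d$ and $\bar\sigma=(1+\sigma_1)/2$. Under any coupling, the event

$$\Omega=\{|R_0-1|\le\eta,\ R_1\le\bar\sigma\}$$

has probability tending to one. On $\Omega$, we have $R_t\le(1-t)(1+\eta)+t\bar\sigma$. The path therefore spends time $O(\eta)$ in $G_d$, and $\mathrm{TV}(p_0,\nu)\to1$.

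For a Borel set $A$, let $\psi(r)$ be the fraction of the sphere of radius $r\sqrt d$ that lies in $A$. Rotation invariance gives $p_1(A)=\mathbb E\psi(R_1)$ and $\nu(A)=\mathbb E\psi(R_T)$.

Fix $\beta\in(0,1)$, and let $r_\beta$ be the $\beta$-quantile of $R_1$. For large $d$, it lies in $[\sigma_0/2,\bar\sigma]$. On $\Omega$, the path $R_t$ is 3-Lipschitz and crosses every level between $R_1$ and $1-\eta$. Restricting to $R_1\le r_\beta$ gives

$$\nu(A)\ge\frac{\beta-o(1)}{3}\int_{r_\beta}^{1-\eta}\psi(r)\,dr.$$

The density of $R_1$ is at most $C/r$, by the bound on $f_1$ in B.1. Therefore

$$p_1(A)\le\beta+o(1)+C\int_{r_\beta}^{1-\eta}\psi(r)\,dr.$$

If $\nu(A_d)\to0$, these inequalities give $\limsup_dp_1(A_d)\le\beta$. Since $\beta$ is arbitrary, $p_1$ is contiguous to $\nu$. Corollary 4 completes the proof. ∎
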